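\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ext}{\mathbf 1_{\rm ext}}
\newcommand{\Ma}{\mathrm{Ma}}

\title{Optimal decay rates in the numerical boundary control of stiff linearized discrete-velocity models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a linearized multi-dimensional discrete-velocity model with mean free path $\sigma$ can be stabilized from the whole boundary. The same is done for its semi-implicit upwind scheme with small mesh size $h$ and a strict CFL condition. We assume that no collision invariant is carried by static particles alone. For a fixed overshoot constant and unconstrained controls, the best decay rate is equivalent to an explicit algebraic quantity, uniformly in $\sigma$ and $h$, and a dynamic feedback attains this order. Under a condition of Shizuta--Kawashima type the order is $\delta^{m/(m+2)}$, where $\delta=\max\{\sigma,h\}$ and $m$ is computed from the equilibrium system. If that system is non-trapping and non-degenerate on the faces of a cube, all strictly dissipative static laws stabilize the scheme in the cube uniformly in $\sigma$ and $h$. For the coplanar model in a square, the optimal order is $1$ when both components of the mean velocity are non-zero, and $\delta$ otherwise. For a sonic translate of this model it is $\delta^{1/3}$, which strictly dissipative static laws cannot reach.
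\end{abstract}

\noindent\textbf{Keywords: Discrete-velocity models, Numerical boundary control, Stiff relaxation, Optimal decay rate, Semi-implicit schemes.}

\section{Introduction}

This paper starts from the work of Yang and Yong \cite{YYnum} on the numerical boundary control of linearized multi-dimensional (multi-D) discrete-velocity models. For a small mean free path $\sigma$, they treat the collisions implicitly and prove exponential decay at a rate of order $\sigma$. They read this loss as the price of a time step independent of $\sigma$ \cite[Theorem 3.8 and Remark 3.9]{YYnum}. Our purpose is to decide when the loss is real, and how much of it a better control can avoid. We first recall what is known.

Boundary stabilization of hyperbolic balance laws is usually proved with weighted quadratic Lyapunov functions \cite{BC}. Herty and Yong \cite{HY} adapted this method to one-dimensional relaxation systems. In several dimensions, Herty and Thein \cite{HT} start from a linear matrix inequality. Yang and Yong \cite{YYrel} assume that one linear combination of the equilibrium flux matrices is definite, and in \cite{YYdvm} they treat all discrete-velocity models without static particles. Yang \cite{Yang} recently passed from strict Lyapunov inequalities to quasilinear stability. Discrete Lyapunov functions were developed in \cite{BH,GS} and then in \cite{YYnum}. These works give sufficient conditions for decay. They do not identify the best rate in the stiff limit.

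Several related singular limits have been studied. Relaxation limits with boundaries and stiffly stable schemes are treated, for example, in \cite{ZY,NB}. Decay on the diffusive time scale for kinetic equations linearized at a state of rest is proved in \cite{BCMT}. The cost of controlling a scalar transport equation with vanishing viscosity is analyzed in \cite{CG}. We know of no result giving matching upper and lower bounds on the stabilization rate of general multi-D kinetic models or their schemes.

Here we obtain such bounds. The controls act on the whole boundary, the mesh size $h$ is small, and a strict CFL condition holds. Static particles are allowed, provided that they alone carry no collision invariant. Let $\delta=\max\{\sigma,h\}$, and let $\nu^*$ be the best decay rate that controls of any size can achieve with a fixed overshoot constant.
\begin{enumerate}
\item In every dimension and every bounded domain, $\nu^*$ is equivalent to a quantity built from the determinant and the adjugate of the symbol. An explicit dynamic feedback attains this order. This holds for the scheme and for the differential system (Theorem \ref{T1}).
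\item Under a condition of Shizuta--Kawashima type, $\nu^*$ is of order $\delta^{m/(m+2)}$. The index $m\in[0,\infty]$ depends only on the equilibrium system (Theorem \ref{T1}).
\item Every strictly dissipative static law gives the scheme a rate at least of order $\delta$. On the cube it gives a rate independent of $\sigma$ and $h$, if the equilibrium system has no trapped direction and is non-degenerate on the faces (Theorem \ref{T2}).
\item For the coplanar model in a square we find the optimal order at every steady state, and static laws attain it. At the steady state simulated in \cite{YYnum}, the rate stays bounded away from zero as $\sigma\to0$. For a translate of the model moving along an axis at the speed of sound, the optimal order is $\delta^{1/3}$, while strictly dissipative static laws give at most $\delta^{1/2}$ (Theorems \ref{T3} and \ref{T4}).
\end{enumerate}

We use several classical ideas. The algebraic quantity is modelled on H\"ormander's comparison of operators with constant coefficients \cite[Chapter X]{Ho} and on Fuglede's version for systems \cite{Fu}. The dynamic feedback combines control by extension of the domain \cite{Ru} with an absorbing layer \cite{IO}. Resolvent bounds are turned into decay as in Wei \cite{Wei}. Static laws are treated by a positive commutator in the spirit of Mourre \cite{Mo}. The main difficulty there is that the multiplier is non-local, while the boundary has corners, may be characteristic, and carries both kinetic and numerical boundary layers.

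The rest of the paper has four sections. Section \ref{S2} introduces the models and the index $m$. Section \ref{S3} describes the schemes and proves the general results. Section \ref{S4} applies them to the coplanar model, and Section \ref{S5} lists what remains open.

\section{Multi-D discrete-velocity models and their equilibrium systems}\label{S2}

A model with velocities $v_k=(v_{k1},\dots,v_{kd})$, $k=1,\dots,K$, linearized at a uniform steady state, reads $f_t+\sum_j\Lambda_jf_{x_j}=Qf/\sigma$ with $\Lambda_j=\diag(v_{1j},\dots,v_{Kj})$. By \cite[Lemma 1]{YYdvm}, there is a positive diagonal matrix $\Lambda_0$ such that $\Lambda_0Q$ is symmetric and negative semi-definite. Taking $\Lambda_0^{1/2}f$ as the unknown gives
\begin{equation}\label{pde}
f_t+\sum_{j=1}^d\Lambda_jf_{x_j}=-\frac1\sigma Bf,\qquad x\in\Omega,\quad 0<\sigma\le1,
\end{equation}
where $B=-\Lambda_0^{1/2}Q\Lambda_0^{-1/2}$. We only use that $B$ is real, symmetric and positive semi-definite, and that $E=\ker B$ has dimension $K_0\ge1$. The domain $\Omega$ is any non-empty bounded open set, scaled so that $\Omega\subset(0,1)^d$. Vectors are taken complex. Since the coefficients are real, this does not affect decay estimates.

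\begin{assumption}\label{A1}
$E\cap\ker\Lambda_1\cap\dots\cap\ker\Lambda_d=\{0\}$.
\end{assumption}

This assumption is in force throughout. It is necessary for stabilization, because the component of $f$ along a vector in the intersection does not depend on time. It holds if no $v_k$ vanishes, as assumed in \cite{YYdvm,YYnum}. It is equivalent to
\begin{equation}\label{moving}
|y|\le C\Big(|By|+\sum_{k:\,v_k\ne0}|y_k|\Big),\qquad y\in\mathbb C^K.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $E$, and put
$$
A_j=\Pi\Lambda_j|_E,\qquad \Lambda(\xi)=\sum_j\xi_j\Lambda_j,\qquad A(\xi)=\sum_j\xi_jA_j .
$$
The formal limit of \eqref{pde} as $\sigma\to0$ is the equilibrium system $u_t+\sum_jA_ju_{x_j}=0$.

\begin{definition}
A unit vector $\omega\in\R^d$ is a trapped direction if $\ker A(\omega)\neq\{0\}$ and there is no $a\in\R^d$ for which the form $\langle A(a)y,y\rangle$ is positive definite on $\ker A(\omega)$.
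\end{definition}

Suppose that $\ker A(\omega)$ is spanned by one unit vector $y$. The corresponding simple eigenvalue $\mu$ of $A$ has group velocity $\nabla\mu(\omega)=(\langle A_jy,y\rangle)_j$. Hence $\omega$ is trapped exactly when this velocity is zero, that is, when $\det A$ vanishes at $\omega$ to order at least two. The assumption in \cite{YYrel} asks for a single $a$ that works on all of $E$, which is stronger than the absence of trapped directions.

Some of our statements use the following part of the Shizuta--Kawashima condition \cite{SK}:
\begin{equation}\label{SK}
E\cap\ker\Lambda(\omega)=\{0\}\quad\text{for every trapped direction }\omega.
\end{equation}

Next we measure the strength of trapping. Let $\mathcal C_\xi=\xi+[-1,1]^d$. For a function $F$ on $\R^d$ write $[F]_\xi=\sup_{\mathcal C_\xi}|F|$. If $F$ is a real-analytic square matrix with $\det F\not\equiv0$, set
$$
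R_\xi(F)=\frac{[\det F]_\xi}{[\adj F]_\xi},
$$
where $\adj F$ is the adjugate, so that $(\adj F)F=(\det F)I$. If $\det A\not\equiv0$, the function
$$
r(\lambda)=\min_{|(\tau,\xi)|\le\lambda}R_\xi\big(\tau+A(\cdot)\big),\qquad\lambda\ge1,
$$
is positive and non-increasing. It is semi-algebraic by the Tarski--Seidenberg theorem. A positive semi-algebraic function of $\lambda$ is asymptotic at infinity to a positive multiple of a rational power of $\lambda$ \cite[Appendix A]{Ho}. Thus the next definition makes sense.

\begin{definition}
If $\det A\not\equiv0$, the index $m$ is the rational number $m\geq0$ for which $\lambda^mr(\lambda)$ has a finite positive limit, and $\theta=m/(m+2)$. If $\det A\equiv0$, we put $m=\infty$ and $\theta=1$.
\end{definition}

\section{Main results}\label{S3}

\subsection{Numerical schemes}

Let $h=1/N$ with $N\in\mathbb N$, and $\Omega_h=\Omega\cap h\mathbb Z^d$. Grid functions carry the norm $\|f\|^2=h^d\sum_x|f(x)|^2$. Put $t_n=n\Delta t$ and $c_{kj}=|v_{kj}|\Delta t/h$. We fix $\gamma<1$ and impose the strict CFL condition $\sum_jc_{kj}\le\gamma$ for all $k$. The semi-implicit scheme of \cite{YYnum} is
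\begin{equation}\label{scheme}
\begin{gathered}
Sf^{n+1}=Tf^n\ \text{ in }\Omega_h,\qquad S=I+\frac{\Delta t}\sigma B,\\
(Tf)_k(x)=f_k(x)-\sum_jc_{kj}\big(f_k(x)-f_k(x-h\sgn(v_{kj})e_j)\big).
\end{gathered}
\end{equation}

For each $(k,j)$ with $v_{kj}\neq0$, the grid has edges with tail $x-h\sgn(v_{kj})e_j$ and head $x$. An edge is incoming if only its head is in $\Omega_h$, and outgoing if only its tail is. The values of $f_k$ at the tails of these edges form the incoming variables $f_-$ and the outgoing variables $f_+$. The incoming variables are the controls. We set
$$
|f_\pm|^2=h^{d-1}\sum|v_{kj}|\,|f_k(\text{tail})|^2,
$$
the sum running over the outgoing or the incoming edges. Each value of $Tf$ is a convex combination, so Jensen's inequality gives, as in \cite{YYnum},
\begin{equation}\label{energy}
\|Tf\|^2\le\|f\|^2+\Delta t\big(|f_-|^2-|f_+|^2\big),
\end{equation}
with norms over $\Omega_h$.

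By the case $h=\Delta t=0$ we mean the system \eqref{pde}, with $L^2$-norms and continuous time. A controlled solution is then any distributional solution in $C([0,\infty);L^2(\Omega))$, its incoming boundary values being free.

\begin{definition}\label{D1}
Fix $M\ge2$. The optimal decay rate $\nu^*$ is the supremum of all $\nu>0$ such that every initial value $f^0$ admits a controlled solution with
\begin{equation}\label{decay}
\|f^n\|\le Me^{-\nu t_n}\|f^0\|,\qquad n\ge0 .
\end{equation}
\end{definition}

The overshoot $M$ has to be fixed, since a faster rate can in general be bought with a larger prefactor; see \cite{QW} for this trade-off in finite dimensions.

From now on $\delta=\max\{\sigma,h\}$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the model, $\Omega$, $\gamma$ and $M$. They never depend on $\sigma$, $h$ or $\Delta t$. We always assume $h\le h_0$, where $h_0$ is a small constant of this kind. Note that $\Delta t\lesssim h$.

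The Fourier transform on the grid is $\hat u(\xi)=h^d\sum_xu(x)e^{-ix\cdot\xi}$. Integrals in $\xi$ are over $[-\pi/h,\pi/h]^d$ unless stated otherwise. A translation-invariant operator and its symbol are denoted by the same letter. For $\zeta=(\tau,\xi)\in\R^{1+d}$ and $z=e^{i\tau\Delta t}$, the symbol of the scheme is
\begin{equation}\label{symbol}
\begin{gathered}
P(\zeta)=\frac{S-\bar zT(\xi)}{\Delta t}=\frac B\sigma+\diag(p_1,\dots,p_K),\\
\Delta t\,p_k=\Big(1-\sum_jc_{kj}\Big)(1-\bar z)+\sum_jc_{kj}\big(1-\bar ze^{-ih\sgn(v_{kj})\xi_j}\big).
\end{gathered}
\end{equation}
For $h=0$ we take $p_k=i(\tau+v_k\cdot\xi)$. The Hermitian part $\re P$ is positive semi-definite. We write $\partial_j=\partial/\partial\xi_j$ and
$$
\D(y)=\re\langle P(\zeta)y,y\rangle,\qquad V_k=\Delta t\,\tau^2+h\sum_j|v_{kj}|\xi_j^2 .
$$

\begin{lemma}\label{L1}
For all $\zeta$,
\begin{equation}\label{taylor}
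|p_k-i(\tau+v_k\cdot\xi)|\lesssim V_k\lesssim h|\zeta|^2,\quad |\partial_jp_k|=|v_{kj}|,\quad|\partial_jp_k-iv_{kj}|\lesssim\sqrt{hV_k}.
\end{equation}
If $|\tau|\Delta t\le\pi$ and $h|\xi_j|\le4$ for all $j$, then for $y\in\mathbb C^K$,
\begin{gather}
\D(y)\asymp\sigma^{-1}|By|^2+\sum_kV_k|y_k|^2,\label{diss}\\
\big|Py-i(\tau+\Lambda(\xi))y-\sigma^{-1}By\big|\lesssim|\zeta|\sqrt{h\D(y)},\label{R1}\\
|(\tau+A(\xi))\Pi y|\lesssim|Py|+|\zeta|\sqrt{\delta\D(y)}.\label{R2}
\end{gather}
\end{lemma}

\begin{proof}
Differentiation and Taylor expansion of \eqref{symbol} give \eqref{taylor}. For $h>0$ we use $2\re(1-w)=|1-w|^2$ for $|w|=1$, the triangle inequality and $1-\sum_jc_{kj}\geq1-\gamma$. They give
\begin{equation}\label{repk}
\re p_k\asymp\frac{|1-z|^2}{\Delta t}+\sum_j|v_{kj}|\frac{|1-e^{ih\xi_j}|^2}h .
\end{equation}
This implies \eqref{diss}. Since $V_k\lesssim|\zeta|\sqrt{hV_k}$, we obtain \eqref{R1}. Applying $\Pi$ and using $|(I-\Pi)y|\lesssim|By|\lesssim\sqrt{\sigma\D(y)}$ gives \eqref{R2}.
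\end{proof}

If $Py=0$, then $By=0$ and hence $p_ky_k=0$ for all $k$. For fixed $\tau$ and almost every $\xi$, we have $p_k\neq0$ whenever $v_k\ne0$. Then $y=0$ by \eqref{moving}. Thus $\det P(\tau,\cdot)\not\equiv0$, and we may define
\begin{equation}\label{rho}
\rho=\rho(\sigma,h,\Delta t)=\inf_{\tau\in\R,\ \xi\in\R^d}\frac{[\det P(\tau,\cdot)]_\xi}{[\adj P(\tau,\cdot)]_\xi}.
\end{equation}

\subsection{The size of $\rho$}

We say that a scalar, vector or matrix function of $\xi$ is of class $\mathcal P$ in either of two cases. In the first, its entries are polynomials of degree at most $2K$ in each variable. In the second, for some $h'\in(0,1]$, they are linear combinations of $e^{ih'l\cdot\xi}$ with $l\in\{-K,\dots,K\}^d$. The determinants and adjugates above are of class $\mathcal P$, and so are $p_k$ and $V_k$.

\begin{lemma}\label{L2}
The following hold with constants depending only on $K$ and $d$.
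\begin{enumerate}
\item[(i)] If $p$ is of class $\mathcal P$, then $|p(\eta)|\lesssim(1+|\eta-\xi|)^{2Kd}[p]_\xi$ and $[\nabla p]_\xi\lesssim[p]_\xi$. Moreover, $|p|\gtrsim[p]_\xi$ on at least three quarters of $\mathcal C_\xi$. In particular, $[p]_\xi[q]_\xi^l\lesssim[pq^l]_\xi$ for scalar $p,q$ of class $\mathcal P$ and $l=1,2$.
\item[(ii)] If $p\not\equiv0$ is scalar and of class $\mathcal P$, and $u$ is supported in $[0,1]^d$, then
$$
\|u\|^2\lesssim\int\frac{|p(\xi)|^2}{[p]_\xi^2}|\hat u(\xi)|^2d\xi .
$$
\item[(iii)] Let $F=P(\tau,\cdot)$ or $F=\tau+A(\cdot)$, with $\det F\not\equiv0$. There is a vector function $Y$ such that $Y$ and $FY$ are of class $\mathcal P$, $[Y]_\xi=1$ and $[FY]_\xi\lesssim R_\xi(F)$. Conversely, if any vector function $Y$ satisfies $|Y|\ge1$ on half of $\mathcal C_\xi$, then $R_\xi(F)\lesssim[FY]_\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By translation we take $\xi=0$. In one variable, the functions
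$$
e^{-iKh't}\Big(\frac{e^{ih't}-1}{ih'}\Big)^l,\qquad0\le l\le2K,
$$
form a basis of the trigonometric polynomials concerned, and they are bounded by $|t|^l$. They and their derivatives depend continuously on $h'\in[0,1]$, the basis at $h'=0$ being $t^l$. We use products of these functions in $d$ variables. By compactness of $[0,1]$, the norm of the coefficient vector is uniformly equivalent to $[p]_0$. This gives the first two bounds. It also shows that the functions with $[p]_0=1$ form a compact subset of $C(\mathcal C_0)$. If the third assertion failed, one of them would vanish on a set of positive measure, which is impossible for a non-zero analytic function.

(ii) Tile the domain of integration by cubes $q$ of side $s=2\pi/L$, with $L$ a large integer. By (i), after rescaling, $|p|\gtrsim\sup_q|p|$ on a subset $q'$ filling three quarters of $q$. Poincar\'e's inequality gives
$$
\int_q|\hat u|^2\le C_d\int_{q'}|\hat u|^2+C_ds^2\int_q|\nabla\hat u|^2 .
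$$
The support condition gives $\int|\nabla\hat u|^2\le d\int|\hat u|^2$. We sum over $q$ and fix $L$ so that the last term is absorbed. Finally, $[p]_\xi\lesssim\sup_q|p|$ for $\xi\in q$, by the rescaled growth bound in (i).

(iii) For the first assertion, normalize the largest column of $\adj F$. For the second, evaluate $(\det F)Y=(\adj F)FY$ at a point where $|Y|\ge1$ and $|\det F|\gtrsim[\det F]_\xi$.
\end{proof}

The next lemma evaluates $\rho$. Its exponent comes from a balance. A trapped wave of frequency $\lambda$ escapes by dispersion at the rate $\lambda^{-m}$, and it is damped by viscosity at the rate $\delta\lambda^2$.

\begin{lemma}\label{L3}
\begin{enumerate}
\item[(i)] We always have $\delta\lesssim\rho\lesssim\delta^\theta$.
\item[(ii)] If there is no trapped direction, then $\rho\asymp1$ and $m=0$.
\item[(iii)] If \eqref{SK} holds, then $\rho\asymp\delta^\theta$.
\item[(iv)] Suppose that $\det A\not\equiv0$, that trapped directions exist, and that $\dim\ker A(\omega)=1$ at each of them. Then $m+1$ is the largest order of vanishing of $\det A$ at a trapped direction.
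\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. The upper bound.} Let $B^+$ be the pseudo-inverse of $B$. For $Z\in E$ and $\zeta=(\tau,\eta)$, consider the Chapman--Enskog correction
\begin{equation}\label{CE}
Y=Z-i\sigma B^+\Lambda(\eta)Z .
\end{equation}
Then $|Y|\ge|Z|$ and $\sigma^{-1}BY=-i(I-\Pi)\Lambda(\eta)Z$. If $\sigma|\zeta|\lesssim1$, it follows from \eqref{taylor} that
\begin{equation}\label{CEerr}
|P(\zeta)Y|\lesssim|(\tau+A(\eta))Z|+\delta|\zeta|^2|Z| .
\end{equation}
If $m=\infty$, take $\tau=0$, $\xi=0$, and let $Z(\eta)$ be a unit null vector of $A(\eta)$. Lemma \ref{L2}(iii) gives $\rho\lesssim\delta$. If $m<\infty$, take $\lambda=\delta^{-1/(m+2)}$ and a point $(\tau,\xi)$ realizing $r(\lambda)$. Let $Z$ be the function which Lemma \ref{L2}(iii) provides for $\tau+A$. Then $|Y|\gtrsim1$ on three quarters of $\mathcal C_\xi$, and therefore $\rho\lesssim\lambda^{-m}+\delta\lambda^2=2\delta^\theta$.

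\textbf{Step 2. The general lower bound.} By periodicity it suffices to consider $|\tau|\Delta t\le\pi$ and $h|\xi_j|\le\pi$. Then Lemma \ref{L1} applies on $\mathcal C_\xi$. Put $\eps=R_\xi(P(\tau,\cdot))$ and suppose $\eps\le1$. Take $Y$ from Lemma \ref{L2}(iii), so that $[Y]_\xi=1$ and $[PY]_\xi\lesssim\eps$. Then $\D(Y)\lesssim\eps$ on $\mathcal C_\xi$. By \eqref{diss} and Lemma \ref{L2}(i),
\begin{equation}\label{Ybounds}
[BY]_\xi^2\lesssim\sigma\eps,\qquad[V_k]_\xi[Y_k]_\xi^2\lesssim\eps,\qquad\D(\partial_jY)\lesssim\eps\ \text{ on }\mathcal C_\xi .
\end{equation}
Let $v_k\ne0$. Then $[V_k]_\xi\gtrsim h$, and $[p_k]_\xi\gtrsim[\nabla p_k]_\xi\gtrsim1$. The $k$-th row of $PY$ gives $[p_kY_k]_\xi\lesssim\sqrt{\eps/\sigma}$. Hence both $h[Y_k]_\xi^2$ and $\sigma[Y_k]^2_\xi$ are $O(\eps)$. Now \eqref{moving} yields $\eps\gtrsim\delta$, and (i) is proved.

\textbf{Step 3. Small values of $\eps$ come from trapped directions.} On $\mathcal C_\xi$ we have
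$$
\langle(\partial_jP)Y,Y\rangle=\langle\partial_j(PY),Y\rangle+\langle\partial_jY,PY\rangle-2\langle(\re P)\partial_jY,Y\rangle=O(\eps),
$$
by \eqref{Ybounds} and the Cauchy--Schwarz inequality for $\re P$. With \eqref{taylor}, this gives $\langle\Lambda_jY,Y\rangle=O(\sqrt\eps)$. By Lemma \ref{L2}(i), we can choose $\eta\in\mathcal C_\xi$ with $|\eta|\ge1/2$ and $|Y(\eta)|\gtrsim1$. Put $\lambda=|(\tau,\eta)|$ and $y=Y(\eta)$.

Consider any sequence of parameters $(\sigma,h,\Delta t,\tau,\xi)$ along which $\eps\to0$. Along a subsequence, $(\tau,\eta)/\lambda\to(\tau_0,\omega)$ and $y\to y_0\neq0$. By \eqref{Ybounds} and \eqref{R2},
$$
y_0\in E,\qquad(\tau_0+A(\omega))y_0=0,\qquad\langle A_jy_0,y_0\rangle=0\quad(j=1,\dots,d).
$$
Pairing the second relation with $y_0$ gives $\tau_0=0$. Hence $\omega$ is a trapped direction. If there is none, no such sequence exists and $\rho\gtrsim1$. Then (i) forces $m=0$, which proves (ii).

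\textbf{Step 4. Proof of (iii).} By (i) we may assume $m<\infty$. Suppose that $\eps/\delta^\theta\to0$ along a sequence, and pass to the subsequence of Step 3. By \eqref{SK}, $\Lambda(\omega)y_0\ne0$. So eventually $|\Lambda(\eta)y|\gtrsim\lambda$ and $|(\tau+\Lambda(\eta))y|\gtrsim\lambda$. The first bound gives $h\lambda^2\lesssim\sum_kV_k|y_k|^2\lesssim\eps$. The second, with \eqref{R1}, gives
$$
\lambda\lesssim\eps+\sqrt{\eps/\sigma}+\lambda\sqrt{h\eps}.
$$
Together they show that $\delta\lambda^2\lesssim\eps$. Now \eqref{R2} gives $[(\tau+A)\Pi Y]_\xi\lesssim\eps$, while $[\Pi Y]_\xi\ge1/2$. By Lemma \ref{L2}, $\lambda^{-m}\lesssim R_\xi(\tau+A)\lesssim\eps$. Hence
$$
\eps\gtrsim\max\{\delta\lambda^2,\lambda^{-m}\}\ge\delta^\theta,
$$
which is a contradiction.

\textbf{Step 5. Proof of (iv).} Let the largest order be $m_0+1$, attained at $\omega$. Since $\adj A(\omega)\neq0$, homogeneity gives $[\adj A]_{\lambda\omega}\gtrsim\lambda^{K_0-1}$ and $[\det A]_{\lambda\omega}\lesssim\lambda^{K_0-m_0-1}$. Thus $m\ge m_0$.

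If $m>m_0$, there is a sequence along which $(1+|(\tau,\xi)|)^{m_0}R_\xi(\tau+A)\to0$. Step 3 applies with $P$ replaced by $i(\tau+A)$, whose Hermitian part is zero. It gives points $\eta\in\mathcal C_\xi$ with $\lambda=|(\tau,\eta)|\geq1/2$ and $(\tau,\eta)/\lambda\to(0,\omega')$, where $\omega'$ is trapped. Some $\xi$-derivative of $\det(\tau+A)$ of order at most $m_0+1$ is non-zero at $(0,\omega')$. By homogeneity and Lemma \ref{L2}(i), $[\det(\tau+A)]_\xi\gtrsim\lambda^{K_0-m_0-1}$. Since $[\adj(\tau+A)]_\xi\lesssim\lambda^{K_0-1}$, we get $R_\xi(\tau+A)\gtrsim\lambda^{-m_0}$, a contradiction.
\end{proof}

\subsection{Optimal boundary stabilization}

We now define the feedback. Embed $\Omega$ in the torus $\mathbb T=\R^d/2\mathbb Z^d$, and let $\ext$ be the indicator function of $\mathbb T\setminus\Omega$. On the grid of $\mathbb T$, solve
\begin{equation}\label{layer}
F^{n+1}=(1-\rho\Delta t\,\ext)S^{-1}TF^n,
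\end{equation}
where $F^0$ is $f^0$ extended by zero. The restriction $f^n$ of $F^n$ to $\Omega_h$ solves \eqref{scheme}. The exterior values are the state of a linear controller. This controller starts from zero, is driven only by $f_+^n$, and returns $f_-^n$. For $h=0$, we solve \eqref{pde} on $\mathbb T$ with the additional source $-\rho\ext F$.

The analysis needs two lemmas. The first is a discrete form of Wei's estimate \cite{Wei}, proved by the same method.

\begin{lemma}\label{L4}
Let $G$ be a contraction on a Hilbert space with $\|(z-G)f\|\ge\eps\Delta t\|f\|$ for all $f$ and all $|z|=1$. Then $\|G^n\|\le2e^{-\eps t_n/12}$. Likewise, if $e^{-tH}$ is a contraction semigroup with $\|(i\tau+H)f\|\ge\eps\|f\|$ for all real $\tau$ and all $f$ in the domain of $H$, then $\|e^{-tH}\|\le2e^{-\eps t/12}$.
\end{lemma}

\begin{proof}
Note that $\eps\Delta t\le2$. Let $L=\lceil2\pi/(\eps\Delta t)\rceil$. Put $s_n=\sin(\pi n/L)$ and $u^n=s_nG^nf$ for $0\le n\le L$, and $u^n=0$ otherwise. Then $u^{n+1}-Gu^n=(s_{n+1}-s_n)G^{n+1}f$ for $0\le n<L$. Plancherel's theorem in $n$ gives
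$$
(\eps\Delta t)^2\|G^Lf\|^2\sum s_n^2\le(\eps\Delta t)^2\sum\|u^n\|^2\le\|f\|^2\sum(s_{n+1}-s_n)^2\le\frac{\pi^2}{L^2}\|f\|^2\sum s_n^2 .
$$
Thus $\|G^L\|\le1/2$, while $\eps t_L\le2\pi+2<12\ln2$. Iteration proves the claim. For the semigroup, use $\sin(\pi t/L)$ with $L=2\pi/\eps$.
\end{proof}

The important point in the second lemma is that the last term carries no factor $\rho^{-1}$.

\begin{lemma}\label{L5}
If $Pu=g$ on $\mathbb T$ for some $\tau\in\R$, then $\|u\|\lesssim\rho^{-1}\|g\|+\|\ext u\|$.
\end{lemma}

\begin{proof}
Put $p=\det P$, so that $pu=(\adj P)g$. Identify $\mathbb T$ with $W=[-\frac12,\frac32)^d$. Extend $u_0=\mathbf 1_\Omega u$, $u_1=\mathbf 1_{W\setminus\Omega}u$ and $g_1=\mathbf 1_Wg$ by zero to the whole space. Take $\chi\in C_c^\infty((-\frac14,\frac54)^d)$ equal to $1$ on $[-\frac18,\frac98]^d$. The operators $p$ and $\adj P$ move supports by at most $Kh\le\frac18$ in each coordinate. Therefore
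\begin{equation}\label{cut}
pu_0=\chi\,(\adj P)g_1-\chi\,pu_1 .
\end{equation}
By summation by parts, $\hat\chi$ decays faster than any power on $[-\pi/h,\pi/h]^d$, uniformly in $h$. For $q=p$ or $q=\adj P$, Lemma \ref{L2}(i) then gives
$$
\big|\widehat{\chi\,qy}(\xi)\big|\lesssim[q]_\xi\int(1+|\eta|)^{-d-1}|\hat y(\xi-\eta)|\,d\eta .
$$
Take the Fourier transform of \eqref{cut} and divide by $[p]_\xi$. Young's inequality, \eqref{rho} and Lemma \ref{L2}(ii) give $\|u_0\|\lesssim\rho^{-1}\|g_1\|+\|u_1\|$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} and the strict CFL condition hold, and let $0<\sigma\le1$, $0\le h\le h_0$. Then
$$
\nu^*\asymp\rho,
$$
and the feedback \eqref{layer} gives $\|f^n\|\le2e^{-c\rho t_n}\|f^0\|$. Moreover:
\begin{enumerate}
\item[(i)] We have $\delta\lesssim\nu^*\lesssim\delta^\theta$. In particular, $\nu^*\asymp\delta$ if $\det A\equiv0$.
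\item[(ii)] If \eqref{SK} holds, then $\nu^*\asymp\delta^\theta$. In particular, $\nu^*\asymp1$ if there is no trapped direction.
\item[(iii)] For $h=0$, with or without \eqref{SK}, there is a rational number $\vartheta\in[\theta,1]$, independent of $\Omega$, such that $\nu^*\asymp\sigma^\vartheta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{L3}, $0<\rho\lesssim1$. So $\rho\Delta t$ is small when $h_0$ is small.

\textbf{Step 1. The feedback attains the rate $c\rho$.} Let $G$ be the contraction in \eqref{layer}. Suppose that $(z-G)f=\Delta t\,g$, with $|z|=1$, $\|f\|=1$ and $\|g\|=\eps\le\rho$. Put $u=S^{-1}Tf$. Then
$$
1-\eps\Delta t\le\|(1-\rho\Delta t\ext)u\|\le\|u\|\le1,
$$
which implies $\rho\|\ext u\|^2\le2\eps$. Substituting $zf=(1-\rho\Delta t\ext)u+\Delta t\,g$ in $Su=Tf$ gives $Pu=\bar zT(g-\rho\ext u)$. By Lemma \ref{L5},
$$
1\lesssim\eps/\rho+\sqrt{\eps/\rho}.
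$$
Thus $\eps\gtrsim\rho$, and Lemma \ref{L4} gives the decay. For $h=0$ the resolvent equation is $Pf=g-\rho\ext f$. Pairing it with $f$ gives $\rho\|\ext f\|^2\le\eps$, and we conclude in the same way.

\textbf{Step 2. No control does better.} Choose $(\tau,\xi)$ with $R_\xi(P)\le2\rho$. Choose a coordinate vector $y$ with $[(\adj P)^*y]_\xi\gtrsim[\adj P]_\xi$. Fix a non-zero $\chi\ge0$ in $C_c^\infty(\Omega)$, with support so small that $|\hat\chi|\gtrsim1$ on $\mathcal C_0$ for $h\le h_0$. Set
$$
\psi=(\adj P)^*\big(e^{i\xi\cdot x}\chi\,y\big).
$$
Its support stays at a fixed positive distance from $\partial\Omega$. Since $P^*(\adj P)^*=\overline{\det P}\,I$, Lemma \ref{L2}(i) gives $\|P^*\psi\|\lesssim[\det P]_\xi$ and $\|\psi\|\gtrsim[\adj P]_\xi$. Hence $\|P^*\psi\|\lesssim\rho\|\psi\|$.

Let a controlled solution satisfy \eqref{decay}. Whatever the controls are, $\langle f^{n+1},S\psi\rangle=\langle f^n,T^*\psi\rangle$. Multiplying by $\bar z^{n+1}$ and summing over $n\ge0$ gives
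$$
\bar z\langle f^0,T^*\psi\rangle=\Delta t\sum_{n\ge1}\bar z^n\langle f^n,P^*\psi\rangle .
$$
With $f^0=T^*\psi$ we obtain $\|T^*\psi\|\le(M/\nu)\|P^*\psi\|$. On the other hand,
$$
\|T^*\psi\|\ge\|S\psi\|-\Delta t\|P^*\psi\|\ge\tfrac12\|\psi\| .
$$
Therefore $\nu\lesssim\rho$. For $h=0$, take $f^0=\psi$ in the identity $\langle f^0,\psi\rangle=\int_0^\infty e^{-i\tau t}\langle f,P^*\psi\rangle\,dt$.

\textbf{Step 3. The remaining assertions.} Parts (i) and (ii) follow from Lemma \ref{L3}. For $h=0$, $\rho$ is a positive semi-algebraic function of $1/\sigma$ which does not involve $\Omega$. Together with (i), this gives (iii).
\end{proof}

\begin{remark}
Suppose that $\dim\ker A(\omega)\le1$ for all unit vectors $\omega$, as for a strictly hyperbolic equilibrium system. Then stabilization uniformly in $\sigma$ and $h$ is possible if and only if no group velocity vanishes. Otherwise $m\ge1$ by Lemma \ref{L3}(iv), and $\nu^*\lesssim\delta^{1/3}$. Also, when \eqref{SK} holds and $h>\sigma$, the optimal rate of the scheme exceeds that of the differential system by a factor of order $(h/\sigma)^\theta$.
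\end{remark}

\subsection{Static control laws}

In this subsection $h>0$. We fix $\kappa<1$ and consider the strictly dissipative static laws
\begin{equation}\label{static}
f_-^n=\mathcal Kf_+^n,\qquad\|\mathcal K\|\le\kappa .
\end{equation}
The real linear map $\mathcal K$ may be non-local, and its norm refers to $|f_\pm|$. Constants may now depend on $\kappa$, but not otherwise on $\mathcal K$.

On the cube we use the following non-degeneracy condition:
\begin{equation}\label{ND}
\begin{gathered}
\text{for each $j$, the polynomial $\xi_j\mapsto\det(\tau+A(\xi))$ is not identically zero}\\
\text{whenever $\tau$ and the other $\xi_l$ are real and not all zero.}
\end{gathered}
\end{equation}
It holds if every $A_j$ is invertible. It also allows characteristic faces, as Section \ref{S4} shows.

The boundary terms will be estimated with the next lemma, where $\langle s\rangle=(1+s^2)^{1/2}$.

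\begin{lemma}\label{L6}
Let $F$ be a rational function bounded in $\{\im s\le0\}$. Let $q$ be a polynomial of degree at most $l$ with a coefficient of modulus at least $1$. Let $\varphi\in C^l(\R)$ be supported in $[-L,L]$, $L\ge1$. Then
$$
\Big|\int_\R\varphi F\,ds\Big|\le C_{l,L}\|\varphi\|_{C^l}\int_\R|qF|\langle s\rangle^{-l-4}ds .
$$
\end{lemma}

\begin{proof}
Let $z_j$ be the roots of $q$. The condition on the coefficients gives $|q(s)|\ge\prod_j|s-z_j|/(1+|z_j|)$. Put
$$
q_0(s)=\prod_{|z_j|\le2L}(s-\re z_j),\qquad q_1(s)=\prod_{|z_j|>2L}(1-s/z_j).
$$
Then $|q_0q_1|\le C|q|$ on $\R$. On $[-L,L]$ we have $|q_1|\ge2^{-l}$, and the derivatives of $q_1$ are bounded. Hence $\Theta=\varphi\,(s-i)^{l+4}/q_1$, extended by zero, satisfies $\|\Theta\|_{C^l}\le C\|\varphi\|_{C^l}$.

Let $H$ be the Hermite interpolation polynomial of $\Theta$ at the zeros of $q_0$, with $H=0$ if there are none. The divided difference formula for the remainder gives $|\Theta-H|\le C\|\varphi\|_{C^l}|q_0|$ on $\R$. Consequently
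$$
\Big|\varphi-\frac{Hq_1}{(s-i)^{l+4}}\Big|\le C\|\varphi\|_{C^l}|q|\langle s\rangle^{-l-4}.
$$
Since $\deg(Hq_1)\le l$, Cauchy's theorem in the lower half-plane gives $\int_\R Hq_1(s-i)^{-l-4}F\,ds=0$. The lemma follows.
\end{proof}

\begin{theorem}\label{T2}
Let Assumption \ref{A1} and the strict CFL condition hold, and let $0<\sigma\le1$, $0<h\le h_0$. Consider the scheme \eqref{scheme} with any law \eqref{static}.
\begin{enumerate}
\item[(i)] For every $\Omega$, we have $\|f^n\|\le2e^{-c\delta t_n}\|f^0\|$.
\item[(ii)] If $\Omega=(0,1)^d$, there is no trapped direction, and \eqref{ND} holds, then $\|f^n\|\le2e^{-ct_n}\|f^0\|$.
\end{enumerate}
In both cases $c>0$ is independent of $\sigma$, $h$ and $\Delta t$.
\end{theorem}

\begin{proof}
\textbf{Step 1. An equation on the whole grid.} Let $T_{\mathcal K}$ be the advection step on $\Omega_h$ with the law \eqref{static}. It is a contraction by \eqref{energy}. Suppose that
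$$
(z-S^{-1}T_{\mathcal K})f=\Delta t\,g_0,\qquad\|f\|=1,\qquad\|g_0\|=\eps\le1,
$$
where $z=e^{i\tau\Delta t}$ and $|\tau|\Delta t\le\pi$. By Lemma \ref{L4}, it suffices to prove $\eps\gtrsim\delta$ for (i) and $\eps\gtrsim1$ for (ii).

Put $u=S^{-1}T_{\mathcal K}f$ and $g=\bar zT_{\mathcal K}g_0$. Then $\frac12\le\|u\|\le1$, $\|g\|\le\eps$ and $(S-\bar zT_{\mathcal K})u=\Delta t\,g$. Pairing with $u$ and using \eqref{energy}, we get
$$
\eps\Delta t\ge\tfrac12\big(\|u\|^2-\|T_{\mathcal K}u\|^2\big)\ge\tfrac12\Delta t(1-\kappa^2)|u_+|^2 .
$$
Thus $|u_\pm|^2\lesssim\eps$. Extend $u$ and $g$ by zero. On the whole grid,
\begin{equation}\label{whole}
Pu=g+\Phi ,
\end{equation}
where $\Phi$ is a sum over the boundary edges. At its head, an incoming edge contributes $\bar z|v_{kj}|u_-/h$ to the $k$-th component. An outgoing edge contributes $-\bar z|v_{kj}|u_+/h$.

By \eqref{repk}, a finitely supported $w$ satisfies
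$$
\mathcal E(w):=\re\langle Pw,w\rangle\asymp\frac{\|Bw\|^2}\sigma+\frac{|1-z|^2}{\Delta t}\|w\|^2+h^{d-1}\sum_{\rm edges}|v_{kj}|\,|w_k(\text{head})-w_k(\text{tail})|^2 .
$$
Let $w$ be supported in $\Omega_h$. It vanishes at the heads of outgoing edges and at the tails of incoming edges. Hence every partial sum $\Phi'$ of $\Phi$ satisfies
\begin{equation}\label{pair}
|\langle\Phi',w\rangle|\lesssim\sqrt{\eps\,\mathcal E(w)} .
\end{equation}
Pairing \eqref{whole} with $u$, and then using the discrete product rule, we find
\begin{equation}\label{Eu}
\mathcal E(u)\lesssim\eps,\qquad\mathcal E(x_ju)\lesssim\mathcal E(u)+h\|u\|^2\lesssim1 .
\end{equation}

\textbf{Step 2. Proof of (i).} Let $v_{kj}\neq0$. The discrete Poincar\'e inequality in the direction $j$ gives $h\|u_k\|^2\lesssim\mathcal E(u)\lesssim\eps$. Next, integration by parts gives
$$
\int(\partial_j\im p_k)|\hat u_k|^2=-2\re\int(\im p_k)\hat u_k\,\overline{\partial_j\hat u_k}.
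$$
By \eqref{taylor}, the left side is $v_{kj}\int|\hat u_k|^2+O(\sqrt\eps)$. On the right, $\partial_j\hat u=-i\widehat{x_ju}$ and
$$
i(\im p_k)\hat u_k=\hat g_k+\hat\Phi_k-(\re p_k)\hat u_k-\sigma^{-1}(B\hat u)_k .
$$
By \eqref{pair} and \eqref{Eu}, the first three terms contribute $O(\sqrt\eps)$, and the last one contributes $O(\sqrt{\eps/\sigma})$. Since $\|u_k\|\le1$, the two estimates give $\|u_k\|^2\lesssim\sqrt{\eps/\delta}$. Also $\|Bu\|^2\lesssim\eps$. Thus \eqref{moving} implies $\eps\gtrsim\delta$.

\textbf{Step 3. The multiplier for (ii).} Let $\zeta_0=(\tau_0,\xi_0)$ be a unit vector. There is $a_0\in\R^d$ such that $A(a_0)$ is positive definite on $\ker(\tau_0+A(\xi_0))$. For $\tau_0\ne0$ take $a_0=-\xi_0/\tau_0$, and for $\tau_0=0$ use that $\xi_0$ is not trapped. A Hermitian form which is positive definite on the kernel of a non-negative form becomes positive definite when a large multiple of the latter is added. So, taking for $a$ a large multiple of $a_0$, we have for all $y\in\mathbb C^K$ and all $\zeta$ near $\zeta_0$
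\begin{equation}\label{mourre}
|y|^2\le\langle\Lambda(a)y,y\rangle+C|By|^2+C|\zeta|^{-2}|(\tau+A(\xi))\Pi y|^2 .
\end{equation}
A partition of unity gives a smooth vector function $a(\zeta)$, homogeneous of degree zero, for which \eqref{mourre} holds at every $\zeta\neq0$. The kernels at $(0,e_j)$ and $(0,-e_j)$ coincide. We can therefore arrange that $a$ equals one constant vector $a^{(j)}$ near both points.

Let $0<r_0<1$. We multiply $a$ by a smooth cut-off with values in $[0,1]$, which vanishes near $\zeta=0$ and equals $1$ for $|\zeta|\ge r_0$. Until Step 6, constants may depend on $r_0$.

Finally, choose a smooth $\beta_0\ge0$, supported in $[-4,4]$, with $\sum_{l\in\mathbb Z}\beta_0(\cdot+2\pi l)=1$. Then $\beta_0=1$ on $[-2,2]$. Put $\beta(\xi)=\prod_j\beta_0(h\xi_j)$ and $X=\beta a$. Integrals containing $\beta$ or $X$ are over $\R^d$. Integrating a periodic function against $\beta$ gives its integral over one period.

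\textbf{Step 4. The commutator identity.} Let $J=\diag(\im p_k)$. The divergence of $X\langle J\hat u,\hat u\rangle$ has integral zero. Hence
\begin{equation}\label{virial}
\int\langle(X\cdot\nabla J)\hat u,\hat u\rangle=-\re\int\big\langle J\hat u,\ (\dv X)\hat u+2X\cdot\nabla\hat u\big\rangle .
\end{equation}
By \eqref{taylor} and \eqref{Eu}, the left side is $\int\beta\langle\Lambda(a)\hat u,\hat u\rangle+O(\sqrt\eps)$. On the right we insert $iJ\hat u=\hat g+\hat\Phi-(\re P)\hat u$. The terms with $\hat g$ and $\re P$ are $O(\sqrt\eps)$ by \eqref{Eu}.

On the cube, the heads of the boundary edges of direction $l$ lie on the planes $x_l=x_*$ with $x_*\in\{0,h,1-h,1\}$. Accordingly, $\hat\Phi$ is a sum of $4d$ pieces
\begin{equation}\label{pieces}
e^{-ix_*\xi_l}\phi(\xi'),\qquad\int|\phi|^2d\xi'\lesssim\eps,\qquad\phi_k=0\ \text{ if }v_{kl}=0,
\end{equation}
where $\xi'$ denotes the variables other than $\xi_l$. In particular,
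\begin{equation}\label{Hminus}
\int_{\operatorname{supp}\beta}(1+|\xi|)^{-2}|\hat\Phi|^2\lesssim\eps .
\end{equation}
Since $|\dv X|\lesssim(1+|\xi|)^{-1}$, the term with $\hat\Phi$ and $\dv X$ is $O(\sqrt\eps)$. In Step 5 we prove
\begin{equation}\label{bdry}
\Big|\int\beta a_j\langle\hat\Phi,\hat w\rangle\Big|\lesssim\sqrt\eps,\qquad w=x_ju,\quad j=1,\dots,d.
\end{equation}
With this, \eqref{virial} yields
\begin{equation}\label{flux}
\Big|\int\beta\langle\Lambda(a)\hat u,\hat u\rangle\Big|\lesssim\sqrt\eps .
\end{equation}

\textbf{Step 5. The boundary term.} We treat a piece \eqref{pieces} with $l=1$ and $x_*\in\{0,h\}$. The others follow by reflection and permutation of the coordinates. Write $a_j=a_j^{(1)}+\alpha$. The constant $a_j^{(1)}$ contributes $O(\sqrt\eps)$ by \eqref{pair} and \eqref{Eu}. For the rest, fix $k$ with $v_{k1}\ne0$ and put
$$
F=e^{ix_*\xi_1}\hat w_k,\qquad I(\xi')=\int_\R\beta_0(h\xi_1)\,\alpha\,F\,d\xi_1 .
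$$
By the Cauchy--Schwarz inequality, it suffices to show that $I$ has norm $O(1)$ in $L^2(\{h|\xi'|_\infty\le4\})$. The functions
$$
N_0(\xi')=\Big(\int|\hat w|^2d\xi_1\Big)^{1/2},\qquad N_1(\xi')=\Big(\int\D(\hat w)\,d\xi_1\Big)^{1/2}
$$
have norm $O(1)$ there, by \eqref{Eu}.

Let $\ell=|(\tau,\xi')|$. By the construction of $a$, there is $C_0\geq1$ such that $\alpha=0$ for $|\xi_1|\ge C_0\max\{1,\ell\}$. For $\ell\ge1$, the derivatives of $\alpha$ of order $n$ are $O(\ell^{-n})$. We distinguish three ranges.

\emph{Low frequencies: $\ell\le1$.} Here $|I|\lesssim N_0$.

\emph{Grid frequencies: $\ell>1$ and $C_0h\ell\ge1$.} Write $\hat w_k=h\sum_{n\ge1}W_n(\xi')e^{-inh\xi_1}$ and $W_0=0$. As a function of $h\xi_1$, the factor $\beta_0\alpha$ has bounded support and bounded derivatives. Hence $|I|\lesssim\sum_{n\geq1}n^{-2}|W_n|$. By \eqref{repk}, $\sum_n|W_{n+1}-W_n|^2\lesssim N_1^2$, so $|W_n|\lesssim\sqrt nN_1$. Thus $|I|\lesssim N_1$.

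\emph{Intermediate frequencies: $\ell>1$ and $C_0h\ell<1$.} We map $|\xi_1|<\pi/h$ onto $\R$ by
$$
s=\frac2{h\ell}\tan\frac{h\xi_1}2,\qquad e^{-ih\xi_1}=\frac{2-ih\ell s}{2+ih\ell s}.
$$
Since $w$ is supported in $x_1\ge h$, the function $F$ is a polynomial in $e^{-ih\xi_1}$. It is therefore rational in $s$ and bounded in $\{\im s\le0\}$. Moreover,
$$
I=\ell\int_\R\varphi F\,ds,\qquad\varphi=\frac{\alpha}{1+(h\ell s/2)^2},
$$
and $\varphi$ has uniformly bounded support and derivatives. We also have
$$
|\xi_1|\le\ell|s|,\qquad|\zeta|\le\ell\langle s\rangle,\qquad|\ell s-\xi_1|\le h|\xi_1|\,\ell|s|,\qquad\frac{ds}{d\xi_1}\le\frac{\langle s\rangle^2}\ell .
$$
By \eqref{diss}, $|\ell s-\xi_1||\Lambda_1y|\lesssim\ell|s|\sqrt{h\D(y)}$. So \eqref{R1} and \eqref{R2} remain true when $\xi_1$ is replaced by $\ell s$ in $\Lambda(\xi)$ and $A(\xi)$, and $|\zeta|$ is replaced by $\ell\langle s\rangle$. Define
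$$
q(s)=\begin{cases}\det\big(\tau/\ell+A(s,\xi'/\ell)\big),&\sigma\ell\le1,\\[2pt] \tau/\ell+v_k\cdot(s,\xi'/\ell),&\sigma\ell>1.\end{cases}
$$
This polynomial has degree at most $K_0$, and one of its coefficients is $\gtrsim1$ in modulus. In the first case this follows from \eqref{ND} and compactness of the unit sphere, and in the second from $v_{k1}\ne0$. We claim that
\begin{equation}\label{qF}
\ell|qF|\lesssim\langle s\rangle^{K_0}\Big(|P\hat w|+\sqrt{\ell\D(\hat w)}\Big).
\end{equation}
If $\sigma\ell\le1$, then $\delta\ell\le1$. We bound $q\Pi\hat w$ by \eqref{R2} and Cramer's rule, and $(I-\Pi)\hat w$ by $C\sqrt{\sigma\D(\hat w)}$. If $\sigma\ell>1$, we use the $k$-th row of \eqref{R1}, together with $h\ell\le1$ and $\sigma^{-1}|B\hat w|\lesssim\sqrt{\ell\D(\hat w)}$. This proves \eqref{qF}.

Lemma \ref{L6} and \eqref{qF} now give
$$
|I|\lesssim\int\Big(|P\hat w|+\sqrt{\ell\D(\hat w)}\Big)\frac{\ell}{\ell^2+\xi_1^2}\,d\xi_1 .
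$$
The kernel $\ell/(\ell^2+\xi_1^2)$ has $L^1$-norm $O(1)$ and $L^2$-norm $O(\ell^{-1/2})$. So the second term contributes $O(N_1)$. For the first, we write
$$
Pw=\big(x_jg+Px_ju-x_jPu\big)+x_j\Phi .
$$
The bracket has norm $O(1)$, because $|\partial_jp_k|\le C$. Its contribution is handled by the $L^2$-bound on the kernel. The transform of $x_j\Phi$ is again a sum of pieces \eqref{pieces}. For those of direction $1$, we use the $L^1$-bound. A piece of direction $l\ne1$ has modulus independent of $\xi_l$. For it we use
$$
\frac{\ell}{\ell^2+\xi_1^2}\le\frac2{|\xi_1|+|\xi_l|}.
$$
By Hilbert's inequality, this kernel maps $L^2(d\xi_1)$ boundedly to $L^2(d\xi_l)$. Hence $I$ has norm $O(1)$, and \eqref{bdry} is proved.

\textbf{Step 6. Completing the proof.} Apply \eqref{mourre} to $y=\hat u(\xi)$, and integrate against $\beta$ over $\{\xi:|\zeta|\ge r_0\}$. By \eqref{R2}, \eqref{whole}, \eqref{Eu} and \eqref{Hminus}, the last two terms contribute $O(\eps)$. The omitted set has measure at most $(2r_0)^d$. On it $|\hat u|\le1$, and $|a|$ is bounded independently of $r_0$. With \eqref{flux} we obtain
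$$
\tfrac14\le\|u\|^2\le C_1r_0^d+C(r_0)\sqrt\eps,
$$
where $C_1$ does not depend on $r_0$. Fixing $r_0$ small gives $\eps\gtrsim1$.
\end{proof}

\section{Decay rates for the coplanar model}\label{S4}

In this section $\Omega=(0,1)^2$, and the conventions of Section \ref{S3} remain in force. After normalizing the speed, the coplanar model has the velocities
$$
(1,0),\quad(-1,0),\quad(0,1),\quad(0,-1).
$$
Its steady states are the positive vectors $f^e$ with $f_1^ef_2^e=f_3^ef_4^e$. The matrices in \cite[Section 4]{YYnum} give
$$
B=bb^T,\qquad b=\sqrt{f_1^ef_2^e}\,\big((f_1^e)^{-1/2},(f_2^e)^{-1/2},-(f_3^e)^{-1/2},-(f_4^e)^{-1/2}\big)^T .
$$
For any model with $B=bb^T$ we have $E=b^\perp$, and hence
\begin{equation}\label{rankone}
|b|^2\det(\tau+A(\xi))=b^T\adj(\tau+\Lambda(\xi))\,b=\sum_kb_k^2\prod_{l\ne k}(\tau+v_l\cdot\xi).
\end{equation}

\subsection{Arbitrary steady states}

The mean velocity of the gas is proportional to $(f_1^e-f_2^e,\,f_3^e-f_4^e)$.

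\begin{theorem}\label{T3}
For the coplanar model and $0\le h\le h_0$,
$$
\nu^*\asymp\begin{cases}1,&\text{if } f_1^e\ne f_2^e\text{ and }f_3^e\ne f_4^e,\\ \max\{\sigma,h\},&\text{otherwise}.\end{cases}
$$
For $h>0$, every law \eqref{static} attains this order.
\end{theorem}

\begin{proof}
Put $s_1=b_1^2+b_2^2$, $d_1=b_1^2-b_2^2$, $s_2=b_3^2+b_4^2$ and $d_2=b_3^2-b_4^2$. Then \eqref{rankone} equals
\begin{equation}\label{copl}
(s_1\tau-d_1\xi_1)(\tau^2-\xi_2^2)+(s_2\tau-d_2\xi_2)(\tau^2-\xi_1^2).
\end{equation}

\textbf{The case $d_1d_2\ne0$.} At $\tau=0$, \eqref{copl} is $\xi_1\xi_2(d_1\xi_2+d_2\xi_1)$. Its zeros on the unit circle are simple. So the kernels of $A$ there are one-dimensional, and no direction is trapped.

To check \eqref{ND}, suppose that \eqref{copl} vanishes for all $\xi_1$. The coefficients of $\xi_1$ and $\xi_1^2$ give $|\tau|=|\xi_2|$ and $s_2\tau=d_2\xi_2$. Since $|d_2|<s_2$, this forces $\tau=\xi_2=0$. The other direction is symmetric. Theorems \ref{T1} and \ref{T2}(ii) now apply.

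\textbf{The case $d_1d_2=0$.} By symmetry, let $d_1=0$. In view of Theorems \ref{T1} and \ref{T2}(i), we only need $\rho\lesssim\delta$. Take $\tau=0$ and $\xi=(2,2/\delta)$. On $\mathcal C_\xi$ we have
$$
|p_1|=|p_2|\asymp1,\qquad\frac1{p_1}+\frac1{p_2}=h,\qquad|p_3|=|p_4|\gtrsim\frac1\delta .
$$
Set $Y_k=b_k/p_k$ for $k=2,3,4$, and choose $Y_1$ so that $b^TY=-\sigma$. Then $|Y|\gtrsim1$, and the last three components of $PY$ vanish. Since $b_1^2=b_2^2$,
$$
(PY)_1=-\frac{p_1}{b_1}\Big(\sigma+\sum_{k=1}^4\frac{b_k^2}{p_k}\Big)=O(\delta).
$$
Lemma \ref{L2}(iii) gives $\rho\lesssim\delta$.
\end{proof}

\begin{remark}
The simulations in \cite{YYnum} use $f^e=(0.4,0.3,0.2,0.6)$, which falls under the first case. The zero inflow law (4.3) of that paper has the form \eqref{static}. So has its law (4.4), (4.6), when $k_1^2f_2^e+k_2^2f_4^e<f_3^e$. For these laws the rate has a positive lower bound as $\sigma,h\to0$.

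The definiteness assumption of \cite{YYrel} never holds for this model. Indeed, each $\Lambda(a)$ is non-positive on a two-dimensional subspace, which meets $E$ non-trivially. Note also that $m=1$ when $d_1=0\ne d_2$, while $\nu^*\asymp\delta$. Thus \eqref{SK} cannot be dropped from Theorem \ref{T1}(ii).
\end{remark}

\subsection{The model in a moving frame}

Now take $f_1^e=\dots=f_4^e$, and add the vector $(\Ma/\sqrt2,0)$ to all four velocities, where $\Ma\ge0$. The collisions still conserve mass, momentum and energy. At most one velocity vanishes, so Assumption \ref{A1} holds. By \eqref{copl}, the eigenvalues of $A(\xi)$ are
\begin{equation}\label{eig}
\frac{\Ma\,\xi_1}{\sqrt2},\qquad\frac{\Ma\,\xi_1\pm|\xi|}{\sqrt2}.
\end{equation}
Thus $\Ma$ is the Mach number.

\begin{theorem}\label{T4}
For this model, with $\Ma$ fixed and $0\le h\le h_0$,
$$
\nu^*\asymp\begin{cases}\delta,&\Ma=0,\\ \delta^{1/3},&\Ma=1,\\ 1,&\text{otherwise}.\end{cases}
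$$
If $\Ma=1$, $h>0$, and a law \eqref{static} gives \eqref{decay} for all $f^0$, then $\nu\lesssim\delta^{1/2}$.
\end{theorem}

\begin{proof}
\textbf{Step 1. The optimal rate.} For $\Ma=0$ we have $\det A\equiv0$. For $\Ma\notin\{0,1\}$, the eigenvalues \eqref{eig} are simple and have non-zero gradients, so no direction is trapped. For $\Ma=1$, $\det A$ is a non-zero multiple of $\xi_1\xi_2^2$. The trapped directions are $\pm e_1$, and $m=1$ by Lemma \ref{L3}(iv). Since $\Lambda_1$ is then invertible, \eqref{SK} holds. Theorem \ref{T1} gives the three orders.

\textbf{Step 2. A wave with small boundary values.} Let $\Ma=1$ and $h>0$. Since $\nu\le\nu^*\lesssim1$, we may assume that $\delta$ is small. Put $\lambda=\delta^{-1/4}$ and $\mu(\xi)=(\xi_1-|\xi|)/\sqrt2$. Let $Z(\xi)$ be a unit eigenvector for $\mu(\xi)$, smooth and homogeneous of degree zero near the direction $e_1$. Define $Y(\xi)$ by \eqref{CE}, and take $\tau=-\mu(\lambda,\pi)$.

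For $\xi=(\lambda+s,\pm\pi)$ with $|s|\le\lambda/2$, we have $\partial_1\mu=O(\lambda^{-2})$. Hence \eqref{CEerr} gives
$$
|PY|\lesssim(1+|s|)\lambda^{-2},\qquad Y=Z(e_1)+O(\lambda^{-1}).
$$
Fix a non-zero $\chi\in C_c^\infty(0,1)$, with Fourier transform $\hat\chi$ on $\R$. Set
$$
\psi(x)=\frac1{2\pi}\int_{|s|\le\lambda/2}\hat\chi(s)\sum_\pm\pm e^{i(\lambda+s)x_1\pm i\pi x_2}\,Y(\lambda+s,\pm\pi)\,ds .
$$
Uniformly in $x$,
$$
P\psi=O(\lambda^{-2}),\qquad\psi=2i\chi(x_1)e^{i\lambda x_1}\sin(\pi x_2)Z(e_1)+O(\lambda^{-1}).
$$
Thus $\|\psi\|\asymp1$ on $\Omega_h$, while $|\psi_\pm|\lesssim\lambda^{-1}+h\lesssim\lambda^{-1}$.

\textbf{Step 3. Comparison with the numerical solution.} Let $f^0=\psi$ in $\Omega_h$, and put $y^n=f^n-z^n\psi$. Then
$$
Sy^{n+1}=Ty^n-\Delta t\,z^{n+1}P\psi,\qquad|y_-^n|\le\kappa|y_+^n|+C\lambda^{-1}.
$$
As $\kappa<1$, we have $|y_-^n|^2-|y_+^n|^2\le C\lambda^{-2}$. By \eqref{energy},
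$$
\|y^{n+1}\|\le\big(\|y^n\|^2+C\Delta t\lambda^{-2}\big)^{1/2}+C\Delta t\lambda^{-2}.
$$
Induction gives $\|y^n\|\le(Ct_n\lambda^{-2})^{1/2}+Ct_n\lambda^{-2}$. Hence $\|f^n\|\ge\frac12\|f^0\|$ for $t_n\le c\lambda^2$. Together with \eqref{decay}, this yields $\nu\lesssim\lambda^{-2}=\delta^{1/2}$.
\end{proof}

\begin{remark}
Infinitely many exponents occur among planar systems of the form \eqref{pde}. For $K\geq3$ and $k=0,\dots,K-1$, take $v_k=(-1)^k(1,k)$ and $B=bb^T$ with $b_k^2=\binom{K-1}k$. By \eqref{rankone} and the identity
$$
\sum_k\binom{K-1}k\frac{(-1)^k}{x+k}=\frac{(K-1)!}{x(x+1)\cdots(x+K-1)},
$$
$\det A$ is a non-zero multiple of $\xi_2^{K-1}$. The matrix $\Lambda_1$ is invertible, and $\ker A_1$ is spanned by $\Lambda_1^{-1}b$. Hence $m=K-2$ and $\nu^*\asymp\delta^{1-2/K}$.
\end{remark}

\section{Concluding remarks}\label{S5}

Under Assumption \ref{A1} and a strict CFL condition, we have found the order of the best rate at which a stiff linearized discrete-velocity model, or its semi-implicit upwind scheme, can be stabilized from the whole boundary. When \eqref{SK} holds, this order is decided by the equilibrium system, and the scheme only replaces $\sigma$ by $\max\{\sigma,h\}$. For the coplanar model in a square, strictly dissipative static laws are optimal up to constants at every steady state. For its sonic translate they are not.

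Several questions remain open. We have not estimated the size of the boundary values produced by the feedback \eqref{layer}. We do not know whether Theorem \ref{T2}(ii) holds without \eqref{ND} or on curved domains. At Mach number one, we have only placed the rate of the static laws between the orders $\delta$ and $\delta^{1/2}$. Finally, controls on a part of the boundary and the semi-linear models are not treated here.

\end{document}
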